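\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sg}{\bs{\Sigma}}
\newcommand{\Gm}{\bs{\Gamma}}
\newcommand{\Pp}{\bs{\Pi}^{\perp}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{A Short Derivation of the Semiparametric Slepian-Bangs Formula and Related CRBs for Complex Elliptically Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Semiparametric Slepian-Bangs (SSB) formula of Fortunati, Gini, Greco, Zoubir and Rangaswamy for Complex Elliptically Symmetric (CES) distributions, together with their two Cram\'er-Rao Bounds (CRBs). In each problem, a symmetry identifies the efficient score, so the nuisance tangent space never has to be determined. In the first part, a rescaling of the density generator removes the trace of the scatter perturbation. The SSB formula then reduces to the variance of a sum of independent exponential variables, and the trace-constrained bound follows by a change of coordinates. In the second part, the Semiparametric Stochastic CRB for Direction of Arrival (DOA) estimation is obtained from one reflection, under which all nuisance scores are even and the efficient score is odd. No Fisher matrix is partitioned, and no nuisance block is inverted. We also give a short proof of the rank-one correction that the SSB formula needs when the scatter matrix is required to be the covariance matrix.
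\end{abstract}

\section{Introduction}

Complex Elliptically Symmetric (CES) distributions are a standard model for heavy-tailed data in radar and array processing \cite{Ollila}. They are specified by a location vector $\bs{\mu}$, a scatter matrix $\Sg$ and a density generator $h$. When $\bs{\mu}$ and $\Sg$ depend on a real vector $\bs{\theta}$, the Fisher information on $\bs{\theta}$ is given by the formula of Slepian and Bangs for Gaussian data \cite{Slepian,Bangs}, and by that of Besson and Abramovich for any known $h$ \cite{Besson}.

Fortunati, Gini, Greco, Zoubir and Rangaswamy \cite{FGGZR} treated the case of an unknown $h$. Their central result is the Semiparametric Slepian-Bangs (SSB) formula for the Semiparametric Fisher Information Matrix (SFIM). They also obtained the Complex Constrained Semiparametric Cram\'er-Rao Bound (CCSCRB) for $\bs{\mu}$ and $\Sg$, and the Semiparametric Stochastic CRB (SSCRB) for Direction of Arrival (DOA) estimation.

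Their proof of the SSB formula takes the nuisance projection from the theory of semiparametric group models \cite{BKRW,RES}. It then expands products of scores by means of moment identities from \cite{Mennad}. Fortunati, Delmas and Ollila \cite{FDO} later computed the projection operator directly, and gave an adaptivity condition that they applied to low-rank models. The proof of the SSCRB in \cite{FGGZR} adapts the Gaussian derivation of Stoica, Larsson and Gershman \cite{SLG}. It vectorizes the model, forms a Schur complement and evaluates several $N^2\times N^2$ projection matrices. Abeida and Delmas \cite{AD} follow the same route for a known generator.

The aim of this paper is to prove all three results without these tools. We write each score as a sum of two terms. The first is the score of an explicit change in a nuisance parameter, and the second is orthogonal to all nuisance scores by symmetry. For the SSB formula, the change is a rescaling of $h$ and the symmetry is that of the sphere. For the SSCRB, the change is in the source covariance and the symmetry is the reflection that fixes the signal subspace. One variance calculation serves both problems.

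Several of the ingredients are known. That an unknown generator costs no more than an unknown scale goes back to Bickel \cite{Bickel} and to Hallin and Paindaveine \cite{HP}. The orthogonality of scale and determinant-normalized shape is studied in \cite{Paindaveine} and, for complex data, in \cite{Yang}. Computing spherical moments from Gaussian ones is a standard device, used for instance in \cite{AD}. Parity is the classical reason for adaptivity in the symmetric location model \cite{Stein,BKRW}, and the decoupling of eigenspace parameters in elliptical models appears in \cite{HPV,Bouchard}. Our contribution to the SSB formula is to arrange such facts into a proof that needs neither a description of the tangent space nor a fourth-order moment matrix. The larger saving is the reflection proof of the SSCRB, which we have not seen elsewhere.

One hypothesis of \cite{FGGZR} has to be corrected. The SSB formula is stated there for generators normalized so that $\Sg$ is the covariance matrix, but the projection used is the one for unrestricted generators. Read literally, that statement is false in general: a rank-one term is missing. The term is already present in \cite{FDO}; see also \cite[Sec.~II-C]{DAF}. We prove the formula of \cite{FGGZR} for unrestricted generators, and the exact formula for normalized ones. The CCSCRB and the SSCRB need no correction.

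Sec.~\ref{sec:recap} fixes the model, and Sec.~\ref{sec:ssb} proves the SSB formula. The CCSCRB and the SSCRB are derived in Secs.~\ref{sec:ccscrb} and \ref{sec:doa}. The rank-one term is derived in the Appendix.

\textit{Notation}: Vectors and matrices are in boldface. The superscripts $T$, $*$ and $H$ denote transpose, conjugate and conjugate transpose, while $\otimes$ and $\odot$ are the Kronecker and Hadamard products. Square roots of positive definite matrices are Hermitian. A subscript $0$ marks a true value, and $\bs{\mu}_i^0$, $\Sg_i^0$ are partial derivatives with respect to $\theta_i$ at $\bs{\theta}_0$. Expectations and orthogonality of random variables refer to the true distribution.

\section{Background on CES distributions and efficient scores}
\label{sec:recap}

A CES vector $\mb{z}\in\mathbb{C}^N$ has probability density function (pdf)
\be
\label{pdf}
p(\mb{z})=|\Sg|^{-1}h\big((\mb{z}-\bs{\mu})^H\Sg^{-1}(\mb{z}-\bs{\mu})\big),
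\ee
with $\Sg$ Hermitian and positive definite. Let $\mathcal{G}$ be the set of functions $h\geq0$ for which \eqref{pdf} integrates to one. Put
\be
\mb{w}=\Sg_0^{-1/2}(\mb{z}-\bs{\mu}_0),\qquad Q=\|\mb{w}\|^2,\qquad \mb{u}=\mb{w}/\sqrt{Q}.
\ee
The pdf of $\mb{w}$ is $h_0(\|\mb{w}\|^2)$. By polar coordinates, $\mb{u}$ is uniform on the unit sphere and independent of $Q$, whose pdf $p_Q(q)$ is proportional to $q^{N-1}h_0(q)$.

We assume only the regularity that gives the formulas a meaning. The maps $\bs{\mu}(\bs{\theta})$ and $\Sg(\bs{\theta})$ are differentiable on an open subset of $\mathbb{R}^d$, the generator $h_0$ is locally absolutely continuous on $(0,\infty)$, and the constants
\be
\label{ab}
\alpha=\frac{E\{Q\psi_0(Q)^2\}}{N},\qquad
\beta=\frac{E\{Q^2\psi_0(Q)^2\}}{N(N+1)},\qquad\text{where }\psi_0=\frac{h_0'}{h_0},
\ee
are finite. The function $r(q)=-N-q\psi_0(q)$ satisfies
\be
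\label{r}
r\,p_Q=-(q\,p_Q)',\qquad E\{r(Q)\}=0.
\ee
The first identity is a differentiation. It shows that $qp_Q$ has an integrable derivative, hence limits at $0$ and $\infty$. These limits vanish because $p_Q$ is integrable, which gives the second identity. In particular $E\{Q\psi_0(Q)\}=-N$, so $\alpha,\beta>0$.

\begin{definition}[see \cite{BKRW,RES}]
Let $p_t$, $|t|<\epsilon$, be a path in the model through the true pdf $p_0$. Its score is $\partial_t\ln p_t|_{t=0}$, which is required to exist almost surely and to have zero mean and finite variance. It is a nuisance score if the parameter of interest is constant along the path. The nuisance tangent space $\mathcal{T}$ is the closed linear span of the nuisance scores. The efficient score $\bar{\mb{s}}$ is the score vector $\mb{s}$ of the parameter of interest minus its orthogonal projection on $\mathcal{T}$. The SFIM is $\bar{\mb{I}}=E\{\bar{\mb{s}}\bar{\mb{s}}^T\}$, and its inverse, when it exists, is the semiparametric CRB.
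\end{definition}

We use one consequence of this definition: \emph{if a score is the sum of an element of $\mathcal{T}$ and a term orthogonal to every nuisance score, that term is the efficient score.} For $L$ independent and identically distributed (i.i.d.) snapshots the scores add, so the SFIM is multiplied by $L$.

\section{The Semiparametric Slepian-Bangs formula}
\label{sec:ssb}

\subsection{A single snapshot}
\label{sec:single}

Let $h$ range over $\mathcal{G}$. Since $\bar{\mb{I}}$ is real and symmetric, it suffices to compute $\mb{x}^T\bar{\mb{I}}\mb{x}$ for $\mb{x}\in\mathbb{R}^d$. Let a dot denote the derivative along $\bs{\theta}_0+t\mb{x}$ at $t=0$, and put
\be
\mb{m}=\Sg_0^{-1/2}\dot{\bs{\mu}},\qquad \mb{P}=\Sg_0^{-1/2}\dot{\Sg}\Sg_0^{-1/2}.
\ee
Differentiating the logarithm of \eqref{pdf} gives
\be
\label{score}
\mb{x}^T\mb{s}=s(\mb{m},\mb{P})\triangleq-\tr\mb{P}-\psi_0(Q)\big(2\re(\mb{m}^H\mb{w})+\mb{w}^H\mb{P}\mb{w}\big).
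\ee
The proof has three steps: remove the trace of $\mb{P}$, compute the moments of the remainder, and identify the remainder as the efficient score.

\subsubsection{The trace gives a nuisance score}
Let $\tau=\tr\mb{P}$ and $\mb{B}=\mb{P}-(\tau/N)\mb{I}_N$, so that $\tr\mb{B}=0$. By linearity,
\be
\label{split}
s(\mb{m},\mb{P})=s(\mb{m},\mb{B})+(\tau/N)\,r(Q).
\ee
The generators $h_t(q)=e^{-Nt}h_0(e^{-t}q)$ belong to $\mathcal{G}$, since they give the same pdfs as replacing $\Sg_0$ by $e^t\Sg_0$. This path leaves $\bs{\theta}$ fixed and has score $r(Q)$. Hence $r(Q)\in\mathcal{T}$.

\subsubsection{Moments of the remainder}
For any $\mb{m}$ and any traceless Hermitian $\mb{B}$,
\be
s(\mb{m},\mb{B})=-\psi_0(Q)\big(\sqrt{Q}\,a+Q\,b\big),\qquad a=2\re(\mb{m}^H\mb{u}),\quad b=\mb{u}^H\mb{B}\mb{u}.
\ee
The law of $(a,b)$ does not depend on $h_0$, so we may evaluate it on a standard complex Gaussian vector $\mb{g}=\sqrt{\gamma}\,\mb{u}$. Here $\gamma$ is independent of $\mb{u}$ and is a sum of $N$ independent unit exponentials, so $E\{\gamma\}=N$ and $E\{\gamma^2\}=N(N+1)$.

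The variable $\sqrt{\gamma}\,a=2\re(\mb{m}^H\mb{g})$ has mean $0$ and variance $2\|\mb{m}\|^2$. In an orthonormal eigenbasis of $\mb{B}$, with eigenvalues $\lambda_n$, we have $\gamma b=\sum_n\lambda_n|g_n|^2$. This has mean $\tr\mb{B}=0$ and variance $\tr\mb{B}^2$. Therefore
\be
E\{a\}=E\{b\}=0,\qquad E\{a^2\}=\frac{2\|\mb{m}\|^2}{N},\qquad E\{b^2\}=\frac{\tr\mb{B}^2}{N(N+1)}.
\ee
Also $E\{ab\}=0$, by the symmetry $\mb{u}\mapsto-\mb{u}$. Since $Q$ and $\mb{u}$ are independent,
\be
\label{key}
E\{s(\mb{m},\mb{B})\mid Q\}=0,\qquad E\{s(\mb{m},\mb{B})^2\}=2\alpha\|\mb{m}\|^2+\beta\tr\mb{B}^2.
\ee

\subsubsection{The efficient score and the SFIM}
Every nuisance score has the form $\partial_t\ln h_t(Q)|_{t=0}$, a function of $Q$. By \eqref{key}, $s(\mb{m},\mb{B})$ is orthogonal to all such functions. In view of \eqref{split}, it is the efficient score $\mb{x}^T\bar{\mb{s}}$, and so
\be
\label{quad}
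\mb{x}^T\bar{\mb{I}}\mb{x}=2\alpha\|\mb{m}\|^2+\beta\big(\tr\mb{P}^2-N^{-1}(\tr\mb{P})^2\big).
\ee
Reading off the coefficients of this quadratic form completes the proof of the main result.

\begin{theorem}[SSB formula]
\label{thm:ssb}
Under the assumptions of Sec.~\ref{sec:recap}, the SFIM for $\bs{\theta}$ with unknown $h\in\mathcal{G}$ is
\be
\label{ssb}
[\bar{\mb{I}}]_{i,j}=2\alpha\re\big[(\bs{\mu}_i^0)^H\Sg_0^{-1}\bs{\mu}_j^0\big]
+\beta\Big[\tr(\Sg_0^{-1}\Sg_i^0\Sg_0^{-1}\Sg_j^0)-\frac{\tau_i\tau_j}{N}\Big],
\ee
where $\tau_i=\tr(\Sg_0^{-1}\Sg_i^0)$ and $\alpha,\beta$ are given by \eqref{ab}.
\end{theorem}

Let $\mb{N}_0$ and $\mb{V}_0$ be the Jacobians of $\bs{\mu}$ and $\vc\Sg$ at $\bs{\theta}_0$. Writing the traces as inner products of vectorized matrices turns \eqref{ssb} into the compact form of \cite[Sec.~IV-A]{FGGZR}:
\begin{gather}
\bar{\mb{I}}=2\alpha\re(\mb{N}_0^H\Sg_0^{-1}\mb{N}_0)+\beta\,\mb{V}_0^H\mb{T}\mb{V}_0,\label{compact}\\
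\mb{T}=\Sg_0^{-T}\otimes\Sg_0^{-1}-N^{-1}\vc(\Sg_0^{-1})\vc(\Sg_0^{-1})^H.
\end{gather}

\subsection{Several snapshots}

Both extensions in \cite[Sec.~IV-B]{FGGZR} follow at once. For $L$ i.i.d.\ snapshots whose location does not depend on $\bs{\theta}$, the SFIM is $L\beta\,\mb{V}_0^H\mb{T}\mb{V}_0$.

In the Elliptical Vector model, the stacked snapshots form one CES vector of dimension $LN$, with location blocks $\bs{\mu}_l(\bs{\theta})$ and scatter matrix $\mb{I}_L\otimes\bs{\Omega}(\bs{\theta})$. Apply \eqref{ssb} in that dimension. Each trace is $L$ times the corresponding trace for $\bs{\Omega}$, so
\be
\begin{split}
[\bar{\mb{I}}]_{i,j}={}&\frac{2E\{Q\psi_0(Q)^2\}}{LN}\sum_{l=1}^L\re\big[(\bs{\mu}_{l,i}^0)^H\bs{\Omega}_0^{-1}\bs{\mu}_{l,j}^0\big]\\
&+\frac{E\{Q^2\psi_0(Q)^2\}}{N(LN+1)}\Big[\tr(\bs{\Omega}_0^{-1}\bs{\Omega}_i^0\bs{\Omega}_0^{-1}\bs{\Omega}_j^0)-\frac{\tr(\bs{\Omega}_0^{-1}\bs{\Omega}_i^0)\tr(\bs{\Omega}_0^{-1}\bs{\Omega}_j^0)}{N}\Big].
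\end{split}
\ee

\subsection{Normalized density generators}

Let $\bar{\mathcal{G}}\subset\mathcal{G}$ consist of the generators with $E\{Q\}=N$, for which $\Sg$ is the covariance matrix. This is the class named in \cite[Sec.~IV]{FGGZR}, and \eqref{ssb} can fail for it. Take $\bs{\mu}=\mb{0}$, $\Sg=\theta\mb{I}_N$ and a Gaussian $h_0$. Then \eqref{ssb} gives zero information. Yet $\|\mb{z}\|^2/N$ is unbiased for $\theta$ throughout $\bar{\mathcal{G}}$, and its variance at the true pdf is $\theta_0^2/N$.

The reason is that rescaling a generator takes it out of $\bar{\mathcal{G}}$. As shown in the Appendix, the SFIM for unknown $h\in\bar{\mathcal{G}}$ is
\be
\label{corr}
[\bar{\mb{I}}_{\bar{\mathcal{G}}}]_{i,j}=[\bar{\mb{I}}]_{i,j}+\frac{\tau_i\tau_j}{\var Q},
\ee
with $1/\infty=0$. Thus \eqref{ssb} holds for $\bar{\mathcal{G}}$ exactly when $\var Q=\infty$ or all the $\tau_i$ vanish.

\textit{Remark}: For a Gaussian $h_0$, we have $\alpha=\beta=1$ and $\var Q=N$. Then \eqref{corr} is the classical Slepian-Bangs formula.

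\section{The constrained bound for the location and the scatter matrix}
\label{sec:ccscrb}

Consider $\bs{\phi}=(\bs{\mu}^T,\bs{\mu}^H,\vc(\Sg)^T)^T$, with $h\in\mathcal{G}$ unknown. For any real parametrization, with $\mb{J}=\partial\bs{\phi}/\partial\bs{\theta}^T$, eq.~\eqref{compact} reads
\be
\bar{\mb{I}}=\mb{J}^H\mb{F}\mb{J},\qquad \mb{F}=\diag\big(\alpha\Sg_0^{-1},\ \alpha(\Sg_0^*)^{-1},\ \beta\mb{T}\big).
\ee
Thus $\mb{F}$ is the SFIM in the complex coordinates $\bs{\phi}$.

Now impose $\tr\Sg=N$, and let $\bs{\theta}$ be real affine coordinates on this constraint set. The form \eqref{quad} vanishes only if $\dot{\bs{\mu}}=\mb{0}$ and $\dot{\Sg}$ is a multiple of $\Sg_0$. The constraint then forces $\dot{\Sg}=\mb{0}$. Hence $\bar{\mb{I}}$ is invertible, and the bound for $\bs{\phi}$ is $\mb{J}\bar{\mb{I}}^{-1}\mb{J}^H$.

Let the columns of the real matrix $\mb{U}$ be an orthonormal basis of the orthogonal complement of $\vc(\mb{I}_N)$. A real basis of the traceless Hermitian matrices is a complex basis of all traceless matrices. Therefore $\mb{J}=\diag(\mb{I}_{2N},\mb{U})\,\mb{S}$ for an invertible $\mb{S}$. This factor cancels in $\mb{J}(\mb{J}^H\mb{F}\mb{J})^{-1}\mb{J}^H$, leaving the bound of \cite[Sec.~III]{FGGZR}:
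\be
\mathrm{CCSCRB}=\diag\big(\alpha^{-1}\Sg_0,\ \alpha^{-1}\Sg_0^*,\ \beta^{-1}\mb{U}(\mb{U}^T\mb{T}\mb{U})^{-1}\mb{U}^T\big).
\ee

\section{The Semiparametric Stochastic CRB for DOA estimation}
\label{sec:doa}

Consider $L$ i.i.d.\ CES snapshots with zero location and scatter matrix
\be
\label{doa}
\Sg(\bs{\nu},\Gm,\sigma^2)=\mb{A}(\bs{\nu})\Gm\mb{A}(\bs{\nu})^H+\sigma^2\mb{I}_N,\qquad
\mb{A}(\bs{\nu})=[\mb{a}(\nu_1)\cdots\mb{a}(\nu_K)].
\ee
The parameter of interest is $\bs{\nu}$. The nuisance parameters are the unstructured Hermitian source matrix $\Gm$, the noise power $\sigma^2>0$ and the generator. The generator may range over any class containing $h_0$, such as $\mathcal{G}$ or $\bar{\mathcal{G}}$.

Let $\mb{D}_0=[\mb{a}'(\nu_{0,1})\cdots\mb{a}'(\nu_{0,K})]$, and let $\Pp$ project onto the orthogonal complement of the range of $\mb{A}_0$. The proof uses only \eqref{score}, \eqref{key} and the reflection
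\be
\mb{R}=\mb{I}_N-2\Pp.
\ee
Call a function $f$ \emph{even} if $f(\mb{R}\mb{z})=f(\mb{z})$, and \emph{odd} if $f(\mb{R}\mb{z})=-f(\mb{z})$.

\subsection{All nuisance scores are even}

The matrix $\mb{R}$ is unitary and Hermitian, and $\mb{R}\mb{A}_0=\mb{A}_0$. It therefore commutes with $\Sg(\bs{\nu}_0,\Gm,\sigma^2)$ for all $\Gm$ and $\sigma^2$. So every pdf of the model with $\bs{\nu}=\bs{\nu}_0$ is even, whatever its generator, and every nuisance score is even too. Since the true pdf is even, every odd square-integrable function is orthogonal to $\mathcal{T}$.

\subsection{The efficient score is odd}

Move $\bs{\nu}$ in a direction $\mb{x}\in\mathbb{R}^K$ and put $\mb{X}=\diag(\mb{x})$, so that $\dot{\mb{A}}=\mb{D}_0\mb{X}$. Write $\mb{D}_0=\Pp\mb{D}_0+\mb{A}_0\mb{C}$ for some matrix $\mb{C}$. Then
\be
\dot{\Sg}=\mb{Z}+\mb{Z}^H+\mb{A}_0\mb{Y}\mb{A}_0^H,
\ee
where $\mb{Z}=\Pp\mb{D}_0\mb{X}\Gm_0\mb{A}_0^H$ and $\mb{Y}=\mb{C}\mb{X}\Gm_0+\Gm_0\mb{X}\mb{C}^H$. The last term of $\dot{\Sg}$ is the derivative of $\Sg$ along $\Gm_0+t\mb{Y}$, so it contributes a nuisance score to \eqref{score}. The other two terms contribute $s(\mb{0},\mb{B})$, with
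\be
\mb{B}=\mb{M}+\mb{M}^H,\qquad \mb{M}=\Sg_0^{-1/2}\mb{Z}\Sg_0^{-1/2}.
\ee
Now $\mb{R}\mb{Z}\mb{R}=-\mb{Z}$ and $\mb{R}$ commutes with $\Sg_0$. Hence $\mb{R}\mb{B}\mb{R}=-\mb{B}$, and in particular $\tr\mb{B}=0$. The reflection sends $\mb{w}$ to $\mb{R}\mb{w}$ and preserves $Q$, so $s(\mb{0},\mb{B})=-\psi_0(Q)\mb{w}^H\mb{B}\mb{w}$ is odd. It is therefore the efficient score in the direction $\mb{x}$.

\subsection{The bound}

Since $\Sg_0\Pp=\sigma_0^2\Pp$, we have $\mb{M}=\sigma_0^{-1}\Pp\mb{D}_0\mb{X}\Gm_0\mb{A}_0^H\Sg_0^{-1/2}$ and $\mb{M}^2=\mb{0}$. By \eqref{key}, the variance of the efficient score is
\be
\beta\tr\mb{B}^2=2\beta\tr(\mb{M}^H\mb{M})
=\frac{2\beta}{\sigma_0^2}\tr\big(\mb{X}\,\mb{D}_0^H\Pp\mb{D}_0\,\mb{X}\,\Gm_0\mb{A}_0^H\Sg_0^{-1}\mb{A}_0\Gm_0\big).
\ee
For Hermitian $\mb{H}_1$ and $\mb{H}_2$, one has $\tr(\mb{X}\mb{H}_1\mb{X}\mb{H}_2)=\mb{x}^T\re(\mb{H}_1\odot\mb{H}_2^T)\mb{x}$. Multiplying by $L$ and inverting gives the bound of \cite[Sec.~V]{FGGZR}.

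\begin{theorem}[SSCRB]
In the model \eqref{doa}, under the assumptions of Sec.~\ref{sec:recap} and for any class of generators containing $h_0$,
\be
\mathrm{SSCRB}(\bs{\nu}_0)=\frac{N(N+1)\sigma_0^2}{2L\,E\{Q^2\psi_0(Q)^2\}}
\Big[\re\big\{(\mb{D}_0^H\Pp\mb{D}_0)\odot(\Gm_0\mb{A}_0^H\Sg_0^{-1}\mb{A}_0\Gm_0)^T\big\}\Big]^{-1},
\ee
whenever the matrix in square brackets is invertible. Otherwise the SFIM for $\bs{\nu}$ is singular.
\end{theorem}

\textit{Remark}: The argument applies to any nuisance space that consists of even functions and contains the scores of $\Gm$. So it does not matter whether the nuisance parameters are removed together, as here, or in stages, as in \cite{FGGZR}. In the staged calculation, the block of \eqref{ssb} for $(\Gm,\sigma^2)$ is singular, because scaling both parameters gives $\mb{B}=\mb{0}$. Its inverse must then be read as a generalized inverse, an issue that does not arise here. The choice $\{h_0\}$ for the class of generators also proves the known-generator bound of \cite{AD} for this model and, for Gaussian data, that of \cite{SLG}.

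\section{Conclusion}

We have derived the SSB formula, the CCSCRB and the SSCRB from the score \eqref{score} and the moment identity \eqref{key}. In the general CES model, the efficient score is obtained by deleting the trace of the whitened scatter perturbation. In the DOA model, it is obtained by keeping only the blocks that couple the signal and noise subspaces. The second argument also explains why knowing or normalizing the generator leaves the DOA bound unchanged, although the same information can change the full SFIM.

\appendix[Derivation of the SFIM for normalized generators]

Let $h_0\in\bar{\mathcal{G}}$, and let $\bar{\mathcal{T}}$ be the nuisance tangent space for this class. When $\var Q<\infty$, we adopt the usual convention that the constraint $E\{Q\}=N$ can be differentiated along paths. That is, $E\{Qf(Q)\}=0$ for every nuisance score $f(Q)$.\footnote{This is automatic for paths that are differentiable in quadratic mean. Write $\sqrt{p_t}=\sqrt{p_0}+t\eta_t$, with $\eta_t\to f\sqrt{p_0}/2$ in $L^2$. Then $0=\int Q(p_t-p_0)\geq2t\int Q\sqrt{p_0}\,\eta_t$. Dividing by $t$ and letting $t\to0$ from both sides gives $E\{Qf\}=0$.}

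The elements of $\bar{\mathcal{T}}$ are functions of $Q$, so $s(\mb{m},\mb{B})$ is still orthogonal to them. By \eqref{split}, the efficient score is
\be
s(\mb{m},\mb{B})+(\tau/N)\rho(Q),
\ee
where $\rho(Q)$ is $r(Q)$ minus its projection on $\bar{\mathcal{T}}$. It has zero mean and finite variance.

Consider the bounded measurable functions $f$ with compact support in $(0,\infty)$. If $E\{f\}=E\{Qf\}=0$, then $(1+tf)h_0$ is a path in $\bar{\mathcal{G}}$ with score $f$, and so $E\{\rho f\}=0$. A linear functional that vanishes on the common kernel of two others is a linear combination of them. Hence there are constants $c_0,c$ with $E\{(\rho-c_0-cQ)f\}=0$ for all bounded, compactly supported $f$. It follows that $\rho=c_0+cQ$ almost surely. Since $\rho$ has zero mean, $\rho=c(Q-N)$.

If $\var Q=\infty$, square integrability forces $c=0$. Otherwise $Q-N$ is orthogonal to $\bar{\mathcal{T}}$, and
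\be
c\var Q=E\{(Q-N)\rho(Q)\}=E\{Q\,r(Q)\}=E\{Q\}=N.
\ee
The third equality follows by integrating $(q^2p_Q)'=qp_Q-q\,r\,p_Q$. The boundary terms vanish as in \eqref{r}, because both this derivative and $qp_Q$ are integrable.

In both cases the efficient score is $s(\mb{m},\mb{B})+\tau(Q-N)/\var Q$. Its two terms are orthogonal by \eqref{key}, and $\tau=\sum_ix_i\tau_i$. Its variance is therefore \eqref{quad} plus $\tau^2/\var Q$, which proves \eqref{corr}.

\begin{thebibliography}{99}

\bibitem{Ollila} E. Ollila, D. E. Tyler, V. Koivunen, and H. V. Poor, ``Complex elliptically symmetric distributions: Survey, new results and applications,'' \emph{IEEE Trans. Signal Process.}, vol. 60, no. 11, pp. 5597--5625, 2012.

\bibitem{Slepian} D. Slepian, ``Estimation of signal parameters in the presence of noise,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol. 3, pp. 68--89, 1954.

\bibitem{Bangs} W. J. Bangs, ``Array processing with generalized beamformers,'' Ph.D. dissertation, Yale University, 1971.

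\bibitem{Besson} O. Besson and Y. I. Abramovich, ``On the Fisher information matrix for multivariate elliptically contoured distributions,'' \emph{IEEE Signal Process. Lett.}, vol. 20, no. 11, pp. 1130--1133, 2013.

\bibitem{FGGZR} S. Fortunati, F. Gini, M. S. Greco, A. M. Zoubir, and M. Rangaswamy, ``Semiparametric CRB and Slepian-Bangs formulas for complex elliptically symmetric distributions,'' arXiv:1902.09541, 2019.

\bibitem{BKRW} P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.

\bibitem{RES} S. Fortunati, F. Gini, M. S. Greco, A. M. Zoubir, and M. Rangaswamy, ``Semiparametric inference and lower bounds for real elliptically symmetric distributions,'' arXiv:1807.07811, 2018.

\bibitem{Mennad} A. Mennad, S. Fortunati, M. N. El Korso, A. Younsi, A. M. Zoubir, and A. Renaux, ``Slepian-Bangs-type formulas and the related misspecified Cram\'er-Rao bounds for complex elliptically symmetric distributions,'' \emph{Signal Process.}, vol. 142, pp. 320--329, 2018.

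\bibitem{FDO} S. Fortunati, J.-P. Delmas, and E. Ollila, ``Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency,'' arXiv:2506.23213, 2025.

\bibitem{SLG} P. Stoica, E. G. Larsson, and A. B. Gershman, ``The stochastic CRB for array processing: A textbook derivation,'' \emph{IEEE Signal Process. Lett.}, vol. 8, no. 5, pp. 148--150, 2001.

\bibitem{AD} H. Abeida and J.-P. Delmas, ``Slepian-Bangs formula and Cram\'er-Rao bound for circular and non-circular complex elliptical symmetric distributions,'' \emph{IEEE Signal Process. Lett.}, 2019. Detailed proofs in arXiv:1908.03544.

\bibitem{Bickel} P. J. Bickel, ``On adaptive estimation,'' \emph{Ann. Statist.}, vol. 10, pp. 647--671, 1982.

\bibitem{HP} M. Hallin and D. Paindaveine, ``Parametric and semiparametric inference for shape: the role of the scale functional,'' \emph{Statistics \& Decisions}, vol. 24, pp. 327--350, 2006.

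\bibitem{Paindaveine} D. Paindaveine, ``A canonical definition of shape,'' \emph{Statist. Probab. Lett.}, vol. 78, pp. 2240--2247, 2008.

\bibitem{Yang} S. Yang, D. Li, and W. Yu, ``Spectral-domain information geometry of stationary covariance models: Gaussian and elliptical extensions,'' arXiv:2611.13037, 2026.

\bibitem{Stein} C. Stein, ``Efficient nonparametric testing and estimation,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1956, pp. 187--195.

\bibitem{HPV} M. Hallin, D. Paindaveine, and T. Verdebout, ``Optimal rank-based testing for principal components,'' \emph{Ann. Statist.}, vol. 38, pp. 3245--3299, 2010.

\bibitem{Bouchard} F. Bouchard, A. Breloy, G. Ginolhac, A. Renaux, and F. Pascal, ``A Riemannian framework for low-rank structured elliptical models,'' arXiv:2001.01141, 2020.

\bibitem{DAF} J.-P. Delmas, H. Abeida, and S. Fortunati, ``On the parametric and semiparametric Fisher information matrix for non-zero mean stationary spherical invariant random processes,'' arXiv:2609.20469, 2026.

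\end{thebibliography}

\end{document}
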